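\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\np}{\textbf{NP}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\cost}{\mathit{cost}}

\begin{document}

\title{A short hardness proof for block models in temporal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A temporal network can be summarized by dividing its nodes into $R$ groups and
its timeline into $K$ segments that share $H$ sets of Poisson rates. Wickrama
Arachchi and Tatti showed that finding the most likely such model is \np-hard,
already when $H = K = 1$ and $R = 2$. Their proof relies on a large auxiliary
gadget and a long case analysis. In this paper we give a short proof of the same
result. We take two copies of a minimum bisection instance and join each node to
its copy with enough parallel edges to make the graph regular. In a regular graph
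each rate is bounded in terms of a single group size, and a convexity argument
then forces the optimal groups to be balanced. The proof extends to every fixed
$R \geq 2$.
\end{abstract}

\section{Introduction}

Messages, trades, and trips are naturally recorded as timestamped edges of a
network. A block model summarizes such data by grouping the nodes and letting the
rate at which two nodes interact depend on their groups. Corneli et
al.~\cite{corneli} allowed the rates to change between time segments, and Wickrama
Arachchi and Tatti~\cite{wt} modelled recurrent behaviour by making segments share
their rates.

The main theoretical result in~\cite{wt} is that maximizing the likelihood is
\np-hard, even with one segment and two groups. The difficulty in proving this is
that the rates are optimized along with the groups. The likelihood is then a
nonlinear function of three edge counts and two group sizes, and a reduction has
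to control all of them.

Our approach is to make the graph regular. If all degrees equal $d$, then an edge
touching a group of $x$ nodes has rate at most $d/(x - 1)$ if it stays in the
group, and at most $d/x$ if it leaves. These two bounds rule out every unwanted
partition. On the remaining partitions the likelihood is a decreasing function of
the cut size, so maximizing it solves the minimum bisection problem. The only
outside result that we need is the \np-hardness of unweighted \textsc{MaxCut}.

We recall the model in Section~\ref{sec:prel}, and state the results and the
reduction in Section~\ref{sec:hard}. Section~\ref{sec:related} compares the
argument with earlier work, and Section~\ref{sec:conclusions} concludes. Complete
proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminary notation and problem definition}\label{sec:prel}

A \emph{temporal graph} $G = (V, E)$ has edges of the form $(u, v, t)$, where $u$
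and $v$ are distinct nodes and $t$ is a timestamp. The edges are undirected, and a
node pair may be joined at many timestamps. Degrees count all such parallel edges.
Logarithms are natural, and $0 \log 0 = 0$.

Let $\mathcal{P} = P_1, \ldots, P_R$ be a partition of $V$ into \emph{groups}, and
write $n_i = \abs{P_i}$. Our proofs hold whether or not empty groups are allowed.
An edge joining two different groups is a \emph{cross edge}. The number of node
pairs between $P_i$ and $P_j$ is $N_{ij} = n_in_j$ for $i \neq j$, and
$N_{ii} = n_i(n_i - 1)/2$.

Let $D$ be a time interval containing the timestamps, and let
$\mathcal{T} = T_1, \ldots, T_K$ be a division of $D$ into consecutive segments,
cut at timestamps of edges. A \emph{level mapping} $g : [K] \to [H]$ tells which of
the rates $\Lambda = \{\lambda_{ijh}\}$ each segment uses. If $T_k$ has length
$\Delta_k$ and contains $m_{ijk}$ edges between $P_i$ and $P_j$, then the Poisson
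log-likelihood is
\[
	\ell(\mathcal{P}, \mathcal{T}, g, \Lambda) = \sum_{i \leq j} \sum_{k = 1}^K
	\left( m_{ijk} \log \lambda_{ijg(k)} - \lambda_{ijg(k)} N_{ij} \Delta_k \right).
\]

\begin{problem}[$(K, H, R)$ model~\cite{wt}]
\label{prob:khr}
For input $G$, $D$, $K$, $H$, and $R$, find $\mathcal{P}$, $\mathcal{T}$, $g$, and
$\Lambda$ with the largest $\ell(\mathcal{P}, \mathcal{T}, g, \Lambda)$.
\end{problem}

From now on $H = K = 1$ and $D = [0, 1]$, and we drop the third index. For a given
partition the best rates are $\lambda_{ij} = m_{ij}/N_{ij}$, where terms with
$N_{ij} = 0$ vanish and can be ignored. Write $\lambda(e) = \lambda_{ij}$ for an
edge $e$ between $P_i$ and $P_j$. The log-likelihood at these rates is
$\sum_{e \in E} \log \lambda(e) - \abs{E}$. Hence, for any constant $\mu > 0$, the
optimal partitions are exactly those that minimize
\begin{equation}
\label{eq:cost}
	\cost(\mathcal{P}) = \sum_{e \in E} \log \frac{\mu}{\lambda(e)}.
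\end{equation}
We call $\log(\mu/\lambda(e))$ the cost of the edge $e$.

\section{Short reduction from minimum bisection}\label{sec:hard}

Our goal is the following result, which is Proposition~1 in~\cite{wt}.

\begin{proposition}
\label{prop:main}
Solving Problem~\ref{prob:khr} with $H = K = 1$ and $R = 2$ is \np-hard.
\end{proposition}

In \textsc{MinBisection} we are given a simple graph with an even number of nodes,
and we must split the nodes into two equal halves while cutting as few edges as
possible. Garey et al.~\cite{gjs} showed that unweighted \textsc{MaxCut} is
\np-hard, and derived the hardness of bisection as follows. Add $k$ isolated nodes
to a graph with $k$ nodes, so that every cut extends to a bisection, and take the
complement. A bisection that used to cut $x$ edges now cuts $k^2 - x$ edges.

Let $F$ be an instance of \textsc{MinBisection} with $n \geq 6$ nodes, and set
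\[
	d = n^5 \quad\text{and}\quad \mu = \frac{d}{n - 1}.
\]
To build $G$, take two copies of $F$, and join the two copies of each node $u$,
which we call \emph{twins}, with $d - \deg_F(u)$ parallel edges. Give the edges
distinct timestamps, evenly spaced from $0$ to $1$. The graph $G$ is $d$-regular
and has $2n$ nodes and $dn = n^6$ edges, so we can list its edges in polynomial
time.

We say that a partition of $G$ is \emph{proper} if $n_1 = n_2 = n$ and every node
is in the same group as its twin. Proper partitions are precisely the bisections
of $F$, applied to both copies. We will show that a proper partition costs less
than $n^4/4$, that its cost increases with the size of the cut, and that every
other partition costs at least $n^4/4$.

Adding one cycle to $G$ for each further group gives a more general statement.

\begin{proposition}
\label{prop:many}
Proposition~\ref{prop:main} remains true with any fixed $R \geq 2$.
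\end{proposition}

\section{Related work}\label{sec:related}

The closest work is the proof by Wickrama Arachchi and Tatti~\cite{wt}, the only
earlier proof of Proposition~\ref{prop:main} that we know of; we refer to its arXiv
version. The idea of joining two copies of a graph with many parallel edges is
theirs. They reduce from \textsc{MaxCut} and use the parallel edges to push the
twins \emph{apart}. To enforce this, they add a heavy complete bipartite graph on
$2^7(n + 1)^2$ new nodes. Their key lemma tracks how four node sets are divided,
splits a likelihood difference into three terms, and bounds these through nested
cases. We instead use the parallel edges to keep the twins \emph{together} and to
equalize the degrees. The bipartite gadget is then unnecessary, and its analysis is
replaced by the convexity of one function of one variable.

Newman~\cite{newman} observed that fitting a two-group Poisson block model, with a
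common inner rate that exceeds the cross rate, reduces to a family of minimum cut
problems with prescribed group sizes. This is the connection behind our treatment
of proper partitions. A hardness proof needs a reduction in the opposite direction,
and so must force the group sizes.

Reducing from minimum bisection, and using the degrees to make a clustering
objective prefer equal groups, is familiar from modularity maximization. Brandes et
al.~\cite{brandes} proved hardness for two clusters starting from bisection of
cubic graphs, and DasGupta and Desai~\cite{dasgupta} gave a reduction that produces
regular graphs. Modularity is a quadratic objective without fitted rates, and we do
not use these results.

\section{Concluding remarks}\label{sec:conclusions}

We gave a short proof that fitting the $(K, H, R)$ model is \np-hard with a single
segment and any fixed number $R \geq 2$ of groups. The key step was to make the
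graph regular, which lets us bound each rate using only a group size.

Like the original proof, ours uses polynomially many parallel edges, and it does
not address multiplicative approximation of the likelihood. It would be interesting
to have an equally short argument for graphs in which each node pair interacts at
most once.

\begin{thebibliography}{6}

\bibitem{brandes}
Brandes, U., Delling, D., Gaertler, M., G\"orke, R., Hoefer, M., Nikoloski, Z.,
Wagner, D.: On modularity clustering. IEEE Transactions on Knowledge and Data
Engineering \textbf{20}(2), 172--188 (2008)

\bibitem{corneli}
Corneli, M., Latouche, P., Rossi, F.: Multiple change points detection and
clustering in dynamic networks. Statistics and Computing \textbf{28}, 989--1007
(2018)

\bibitem{dasgupta}
DasGupta, B., Desai, D.: On the complexity of Newman's community finding approach
for biological and social networks. arXiv:1102.0969 (2011)

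\bibitem{gjs}
Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph
problems. Theoretical Computer Science \textbf{1}(3), 237--267 (1976)

\bibitem{newman}
Newman, M.E.J.: Community detection and graph partitioning. arXiv:1305.4974 (2013)

\bibitem{wt}
Wickrama Arachchi, C., Tatti, N.: Recurrent segmentation meets block models in
temporal networks. arXiv preprint (May 2022). Journal version in Machine Learning
(2024)

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[of Proposition~\ref{prop:main}]
Let $F$, $G$, $d$, and $\mu$ be as in Section~\ref{sec:hard}. Consider a proper
partition with $c$ cross edges. Its bisection of $F$ cuts $c/2$ edges, so
$c \leq n^2/2$. By regularity, each group contains $(dn - c)/2$ edges. Thus
\[
	\lambda_{11} = \lambda_{22} = \frac{dn - c}{n(n - 1)}
	\quad\text{and}\quad
	\lambda_{12} = \frac{c}{n^2},
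\]
and the cost in Eq.~\ref{eq:cost} equals
\[
	\phi(c) = (dn - c) \log \frac{dn}{dn - c} + c \log \frac{\mu n^2}{c},
\]
with $\phi(0) = 0$. The function $\phi$ is strictly increasing on $[0, n^2/2]$,
since it is continuous and
\[
	\phi'(c) = \log \frac{n(dn - c)}{(n - 1)c} > 0
	\quad\text{for}\quad 0 < c \leq dn/2.
\]
The first term of $\phi(c)$ is at most $c$ because $\log x \leq x - 1$. For an
integer $c$, the second term is at most $7c \log n$ because $\mu n^2 \leq n^7$. As
$n \geq 6$, we obtain
\[
	\phi(c) \leq \frac{n^2}{2}(1 + 7 \log n) < \frac{n^4}{4}.
\]

By Lemma~\ref{lem:proper} below, all other partitions cost at least $n^4/4$. An
optimal partition is therefore proper and has the smallest $c$ among the proper
partitions. Its restriction to one copy of $F$ is a minimum bisection.
\qed
\end{proof}

\begin{lemma}
\label{lem:proper}
If a partition $\mathcal{P}$ of $G$ is not proper, then
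$\cost(\mathcal{P}) \geq n^4/4$.
\end{lemma}

\begin{proof}
Regularity gives $2m_{ii} \leq dn_i$, and $m_{ij} \leq dn_j$ for $j \neq i$.
Consequently, an edge $e$ with an endpoint in $P_i$ satisfies
\begin{equation}
\label{eq:rate}
	\lambda(e) \leq
	\begin{cases}
		d/(n_i - 1) & \text{if $e$ lies inside $P_i$,} \\
		d/n_i & \text{if $e$ is a cross edge.}
	\end{cases}
\end{equation}

Assume first that $n_1 = n_2 = n$. Then some twins are separated, so there are at
least $d - n \geq d/2$ cross edges. By Eq.~\ref{eq:rate}, no edge has a negative
cost, and each cross edge costs at least $\log \frac{n}{n - 1} \geq 1/n$. The total
is at least $d/(2n) = n^4/2$.

Assume now that $n_1 \neq n_2$, and define
\[
	f(x) = x \log \frac{\max(x - 1, 1)}{n - 1} \quad\text{for}\quad x \geq 0.
\]
By Eq.~\ref{eq:rate}, an edge with an endpoint in $P_i$ has rate at most
$d/\max(n_i - 1, 1)$, and so costs at least $f(n_i)/n_i$. There are $dn_i$ edge
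endpoints in $P_i$. Summing over all endpoints counts each edge twice, which gives
\begin{equation}
\label{eq:sum}
	2\, \cost(\mathcal{P}) \geq d \sum_i f(n_i).
\end{equation}
The function $f$ is convex: it is linear on $[0, 2]$, its slope jumps up at $2$,
and $f''(x) = (x - 2)/(x - 1)^2 > 0$ for $x > 2$. Since $f(n) = 0$, Taylor's
theorem gives a point $\xi \in (n - 1, n + 1)$ with
\begin{equation}
\label{eq:gap}
	f(n - 1) + f(n + 1) = f''(\xi) \geq \frac{n - 3}{n^2} \geq \frac{1}{2n}.
\end{equation}
The group sizes are $n - k$ and $n + k$ for some $k \geq 1$, so convexity implies
$f(n_1) + f(n_2) \geq f(n - 1) + f(n + 1)$. Eqs.~\ref{eq:sum} and~\ref{eq:gap} now
yield $\cost(\mathcal{P}) \geq d/(4n) = n^4/4$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:many}]
Before assigning the timestamps, add to $G$ a total of $R - 2$ disjoint cycles,
each on $n$ new nodes, with every cycle edge repeated $d/2$ times. Here $d$ is even
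because $n$ is. The graph is $d$-regular with $Rn$ nodes. Call a partition proper
if all groups have $n$ nodes and it splits neither a pair of twins nor an added
cycle.

In a proper partition each added cycle is a group of its own with rate $\mu$, so
its edges cost $0$. The other two groups describe a bisection of $F$, and the total
cost is $\phi(c) < n^4/4$ as before. It remains to show that the other partitions
cost at least $n^4/4$.

If all groups of such a partition have $n$ nodes, then there are at least $d/2$
cross edges, and the first case of Lemma~\ref{lem:proper} applies unchanged.
Otherwise, let
\[
	s = \sum_{n_i > n} (n_i - n) = \sum_{n_i < n} (n - n_i) \geq 1.
\]
Convexity and $f(n) = 0$ give $f(n_i) \geq (n_i - n) f(n + 1)$ when $n_i > n$, and
$f(n_i) \geq (n - n_i) f(n - 1)$ when $n_i < n$. Hence, by Eq.~\ref{eq:gap},
\[
	\sum_i f(n_i) \geq s \left( f(n - 1) + f(n + 1) \right) \geq \frac{1}{2n}.
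\]
Eq.~\ref{eq:sum}, whose derivation holds for any number of groups, shows that the
cost is at least $n^4/4$.
\qed
\end{proof}

\end{document}
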